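# Hölder Continuous Branches of Nonunique Solutions to a Parametric Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a nonunique solution of a parametric generalized variational inequality in a Hilbert space extends to nearby parameters as a single-valued Hölder continuous solution. The feasible sets are convex and pseudo-Hölder. The operator is bounded, convex valued and Hölder in its parameter, and it satisfies a set-valued Lipschitz and strong monotonicity condition which presupposes no single-valued selection. More generally, consider a contraction with constant $\theta<1$ and closed convex values in any Banach space, depending on a bounded finite-dimensional parameter in a Lipschitz manner. We prove that its fixed points lie on Hölder branches with exponent of order $1-\theta$. The dependence on $\theta$ cannot be removed: in a non-Hilbert Banach space, we construct such a contraction with a planar parameter and no branch of exponent larger than $25\sqrt{1-\theta}$.

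## 1. Introduction

Variational inequalities describe equilibria in mechanics, economics and transportation networks. The data of such models are seldom known exactly, so one needs to know how far a solution moves when the operator and the feasible set are perturbed.

For locally unique solutions the theory is well developed. Dafermos [1] obtained continuity and Lipschitz continuity by the metric projection method. Yen [2] proved Hölder continuity of order $1/2$ for strongly monotone problems whose feasible sets have the Aubin property. Domokos [3] treated reflexive Banach spaces, and Mordukhovich et al. [4] characterized Hölderian stability of general variational systems.

For set-valued operators the solution need not be unique, and stability is usually measured by the Hausdorff metric [5, 6]. Wang and Li [7] wrote the problem as a fixed point problem for a set-valued contraction and obtained a Hölder estimate for the local solution sets. Their operator is a union of single-valued, Lipschitz, strongly monotone mappings, and their proof follows the unique solution belonging to each of them. Their solution mapping therefore splits into Hölder branches because the operator is assumed to split. The Hausdorff estimate alone needs no such structure, since it follows from the theorems of Nadler and Lim [8–10].

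A Hausdorff estimate, however, does not say that a solution can be followed. The solution sets are not convex, and Hölder mappings with nonconvex values need not have Hölder selections; see [11]. For contractions with closed convex values, Ricceri [12] proved that the fixed point set is an absolute retract, and Rybiński [13] obtained continuous branches. These results give no modulus of continuity. One could try to pass to a single-valued contraction, but the Steiner point multiplies the Lipschitz constant by a factor of order $\sqrt n$ in $\mathbb R^n$, and there is no Lipschitz selector in infinite dimensions [14]. The Lipschitz selection theory of [15] concerns convex sets of bounded dimension. We know of no earlier Hölder estimate for branches that is valid for every contraction constant in infinite dimensions.

Motivated by [7], we ask whether Hölder branches exist when no branches of the operator are given, and what their exponent is. Let $F$ be a $\theta$-contraction with closed convex values which is $\gamma$-Hölder in a parameter from a bounded set. We prove the following.

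1. In any Banach space, with parameters in $\mathbb R^d$, every partial $\gamma$-Hölder branch extends to a $\gamma$-Hölder branch if $\theta(4d)^\gamma<1-\gamma$ (Theorem 10). This holds whenever $\gamma<(1-\theta)/(1+\log 4d)$.
2. In a Hilbert space, branches with a smaller explicit exponent exist over arbitrary bounded metric parameter spaces (Theorem 12). Together, these results give Hölder branches for generalized variational inequalities under assumptions (H₁) and (H₂) below (Theorem 13).
3. In general Banach spaces no exponent works for all $\theta<1$. With Lipschitz data and a planar parameter, every Hölder branch may have exponent at most $25\sqrt{1-\theta}$, although the fixed point set is Lipschitz in the Hausdorff metric (Theorem 15).

We do not close the gap between $1-\theta$ and $\sqrt{1-\theta}$, and we do not decide whether the exponent must tend to zero in Hilbert spaces. Our averaging over random trees draws on [16, 17], and the spaces in the counterexample come from the standard description of Lipschitz-free spaces as quotients of $\ell_1$ spaces; see [18] for background.

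Section 2 states the problem and collects lemmas on projections and random trees. Section 3 gives the assumptions, the branch theorems and the counterexample.

## 2. Preliminaries

Unless stated otherwise, $E$ is a real Hilbert space and $\Lambda,M$ are subsets of normed spaces. We write $B(x,r)$ for a closed ball, $H$ for the Hausdorff distance, $P_A$ for the projection onto a closed convex set $A$, and $\log$ for the natural logarithm.

Let $K:\Lambda\rightrightarrows E$ and $T:E\times M\rightrightarrows E$ have nonempty closed convex values. The parametric generalized variational inequality asks for $x\in K(\lambda)$ and $z\in T(x,\mu)$ such that
$$\langle z,y-x\rangle\ge0,\qquad\forall y\in K(\lambda).\tag{1}$$
The set of such $x$ is denoted by $S(\lambda,\mu)$.

**Lemma 1** (see [19]). *Let $A\subset E$ be nonempty, closed and convex. Then $x=P_A(w)$ if and only if $x\in A$ and $\langle w-x,y-x\rangle\le0$ for all $y\in A$. The mapping $P_A$ is nonexpansive.*

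**Definition 2** (see [7]). Let $\bar x\in K(\bar\lambda)$, $k>0$ and $0<\alpha\le1$. The mapping $K$ is *$k.\alpha$-pseudo-Hölder* at $(\bar\lambda,\bar x)$ if there are neighborhoods $V$ of $\bar\lambda$ in $\Lambda$ and $W$ of $\bar x$ such that
$$K(\lambda')\cap W\subset K(\lambda)+k\|\lambda-\lambda'\|^\alpha B(0,1),\qquad\forall\lambda,\lambda'\in V.$$

The next estimate is essentially known [2, 7, 20]. We prove it in the form we need.

**Lemma 3.** *Let $K$ be as in Definition 2, let $B(\bar x,r)\subset W$, and let $R\ge r>0$. Then $K_r(\lambda):=K(\lambda)\cap B(\bar x,r)$ is nonempty on a neighborhood $V_1$ of $\bar\lambda$, and*
$$\|P_{K_r(\lambda)}w-P_{K_r(\lambda')}w\|\le4\sqrt{Rk}\,\|\lambda-\lambda'\|^{\alpha/2},\qquad\forall\lambda,\lambda'\in V_1,\ w\in B(\bar x,R).\tag{2}$$

*Proof.* Choose $V_1\subset V$ so that $K(\lambda)$ meets $B(\bar x,r/2)$ for all $\lambda\in V_1$. Put $\delta=k\|\lambda-\lambda'\|^\alpha$. Given $x\in K_r(\lambda)$, take $x',y\in K(\lambda')$ with $\|x'-x\|\le\delta$ and $\|y-\bar x\|\le r/2$. For $s=\delta/(\delta+r/2)$, the point $(1-s)x'+sy$ belongs to $K_r(\lambda')$ and is within $4\delta$ of $x$. By symmetry, $H(K_r(\lambda),K_r(\lambda'))\le4\delta$.

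Let $p,p'$ be the two projections in (2). Both are within $2R$ of $w$, so Lemma 1 gives $\langle w-p,p'-p\rangle\le8R\delta$ and $\langle w-p',p-p'\rangle\le8R\delta$. Adding these inequalities proves (2). □

**Definition 4.** Let $D$ be a nonempty closed convex subset of a Banach space, and let $(\Lambda,\varrho)$ be a metric space. Let $0\le\theta<1$, $L>0$ and $0<\gamma\le1$. A mapping $F:D\times\Lambda\rightrightarrows D$ with nonempty closed convex values is a *$(\theta,L,\gamma)$-contraction* if
$$H(F(x,\lambda),F(x',\lambda'))\le\theta\|x-x'\|+L\varrho(\lambda,\lambda')^\gamma\tag{3}$$
for all $x,x',\lambda,\lambda'$. We put $\operatorname{Fix}(\lambda)=\{x:x\in F(x,\lambda)\}$. A *branch* over $\Lambda_0\subset\Lambda$ is a mapping $x:\Lambda_0\to D$ with $x(\lambda)\in\operatorname{Fix}(\lambda)$.

**Lemma 5** (see [8–10]). *For a $(\theta,L,\gamma)$-contraction, every $\operatorname{Fix}(\lambda)$ is nonempty, and*
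$$H(\operatorname{Fix}(\lambda),\operatorname{Fix}(\lambda'))\le\frac{L}{1-\theta}\varrho(\lambda,\lambda')^\gamma.$$

We next introduce the random trees. Give $\mathbb R^d$ the maximum norm $|\cdot|$. The *nodes* are a root $o$ of level $0$ and the pairs $a=(j,v)$ with $j\ge1$ and $v\in\mathbb Z^d$. Such a pair has level $j$ and position $2^{-j}v$. The only *parent* of a node of level $1$ is $o$. For $j\ge2$, the parents of $(j,v)$ are the nodes $(j-1,u)$ with $|2u-v|\le1$.

Let $s=(s_j)_{j\ge2}$ be independent and uniformly distributed in $\{0,1\}^d$. The *$s$-parent* of $(j,v)$ is $o$ if $j=1$, and otherwise it is $(j-1,\lfloor(v+s_j)/2\rfloor)$, with coordinatewise rounding. This selects one parent of each node and so defines a tree.

For $a=(j,v)$, let $J_s(a)$ be the common $s$-ancestor of greatest level of the nodes
$$(j,v+e),\qquad e\in\{-1,0,1\}^d.\tag{4}$$
Its level is less than $j$. Put $J_s(o)=o$. For $0<\gamma<1$, set
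$$t_j=2^{-\gamma j},\qquad\delta_j=t_{j-1}-t_j=(2^\gamma-1)t_j,\qquad\Theta=\frac{(4d)^\gamma}{1-\gamma},$$
and write $t(a)=t_j$ when $a$ has level $j$.

**Lemma 6.** *Let $a$ have level $j\ge1$, and let $a'$ be any parent of $a$. Then $J_s(a')$ equals $J_s(a)$ or is an $s$-ancestor of it, and*
$$\mathbb E\,t(J_s(a))\le\Theta t_j,\qquad\mathbb E\big[t(J_s(a'))-t(J_s(a))\big]\le\Theta\delta_j.\tag{5}$$

*Proof.* The first assertion is clear if $a'=o$. Otherwise, the $s$-parents of the nodes (4) are among the nodes used to define $J_s(a')$. Thus $J_s(a')$ is a common $s$-ancestor of the nodes (4), and the assertion follows.

For $1\le i<j$, the $i$th $s$-ancestor of $(j,v)$ is $(j-i,\lfloor(v+\sigma)/2^i\rfloor)$, where
$$\sigma=s_j+2s_{j-1}+\dots+2^{i-1}s_{j-i+1}$$
is uniform in $\{0,\dots,2^i-1\}^d$. Hence the nodes (4) have the same $i$th ancestor with probability $(1-2^{1-i})^d$.

Let $\tau$ be a positive integer random variable with $\mathbb P(\tau\le i)=(1-2^{1-i})^d$ for all $i\ge1$. For every node $a$ of level $j\ge0$ we then have
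$$\mathbb E\,t(J_s(a))=\mathbb E\min\{1,2^{\gamma\tau}t_j\}.$$
Since $\mathbb P(2^\tau>u)\le\min\{1,4d/u\}$,
$$\mathbb E\,2^{\gamma\tau}\le\int_0^\infty\gamma u^{\gamma-1}\min\{1,4d/u\}\,du=\Theta.$$
The function $u\mapsto\min\{1,u\}$ is nonexpansive, so both inequalities in (5) follow. □

## 3. Main Results

Fix $\bar x\in S(\bar\lambda,\bar\mu)$, which need not be the only solution. Suppose that $K$ is $k.\alpha$-pseudo-Hölder at $(\bar\lambda,\bar x)$. We use the following assumptions on a neighborhood $X$ of $\bar x$ and a neighborhood $U$ of $\bar\mu$ in $M$.

**(H₁)** There are $\sigma,l>0$ and $0<\beta\le1$ such that, for all $x\in X$ and $\mu,\mu'\in U$,
$$T(x,\mu)\subset B(0,\sigma),\qquad H(T(x,\mu),T(x,\mu'))\le l\|\mu-\mu'\|^\beta.$$

**(H₂)** There are $0<m\le h$ such that, for all $x,x'\in X$, $\mu\in U$ and $z\in T(x,\mu)$, some $z'\in T(x',\mu)$ satisfies
$$\|z'-z\|\le h\|x'-x\|,\qquad\langle z'-z,x'-x\rangle\ge m\|x'-x\|^2.$$

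*Remark 7.* If $T$ is a union of $h$-Lipschitz, $m$-strongly monotone mappings, as in [7], then (H₂) holds: take $z'$ on a mapping which passes through $z$. Assumption (H₂), however, compares only two points at a time. It does not ask that these choices fit together into a mapping.

*Example 8.* Let $T=A+C$, where $A(\cdot,\mu)$ is single valued, $h_0$-Lipschitz and $m_0$-strongly monotone. Let $C(\cdot,\mu)$ have closed convex values and be $h_1$-Lipschitz in the Hausdorff metric, with $h_1<m_0$. Taking nearest points in $C(x',\mu)$ gives (H₂) with $m=m_0-h_1$ and $h=h_0+h_1$.

The solution set need not be convex. For $K=E=\mathbb R^2$, $A(x)=x$ and $C(x)=[-1,1]\times\{-|x_1|/2\}$, it is $\{(t,|t|/2):|t|\le1\}$.

Choose $r>0$ with $B(\bar x,r)\subset X\cap W$. Let $\operatorname{LS}(\lambda,\mu)$ be the solution set of (1) with $K_r(\lambda)$ in place of $K(\lambda)$. Put
$$\rho=\frac m{h^2},\qquad\theta=\sqrt{1-\frac{m^2}{h^2}},\qquad R=r+\rho\sigma,\qquad D=B(\bar x,R),\qquad P_\lambda=P_{K_r(\lambda)}.$$
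The mapping used in [7] applies the projection last, and its values need not be convex. We apply it first:
$$F(w,\lambda,\mu)=P_\lambda w-\rho T(P_\lambda w,\mu),\qquad(w,\lambda,\mu)\in D\times V_1\times U.\tag{6}$$

**Proposition 9.** *Under (H₁) and (H₂), the values of (6) are nonempty closed convex subsets of $D$, and*
$$H(F(w,\lambda,\mu),F(w',\lambda',\mu'))\le\theta\|w-w'\|+4\sqrt{Rk}\,\|\lambda-\lambda'\|^{\alpha/2}+\rho l\|\mu-\mu'\|^\beta.$$
*Moreover, $\operatorname{LS}(\lambda,\mu)=P_\lambda(\operatorname{Fix}(\lambda,\mu))$.*

*Proof.* The assertion about the values follows from (H₁). For $z,z'$ as in (H₂),
$$\|(x'-\rho z')-(x-\rho z)\|^2\le(1-2\rho m+\rho^2h^2)\|x'-x\|^2=\theta^2\|x'-x\|^2.$$
Together with (H₁) and Lemmas 1 and 3, this gives the estimate.

By Lemma 1, a point $x\in K_r(\lambda)$ belongs to $\operatorname{LS}(\lambda,\mu)$ exactly when $x=P_\lambda(x-\rho z)$ for some $z\in T(x,\mu)$. This says that $w=x-\rho z$ is a fixed point of (6) with $P_\lambda w=x$. □

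The next two theorems concern arbitrary contractions in the sense of Definition 4.

**Theorem 10.** *Let $D$ be a closed convex subset of a Banach space, and let $\Lambda\subset\mathbb R^d$ have diameter at most $1$. Let $F:D\times\Lambda\rightrightarrows D$ be a $(\theta,L,\gamma)$-contraction with*
$$\theta(4d)^\gamma<1-\gamma.\tag{7}$$
*Let $x_0$ be a branch over a nonempty set $\Lambda_0\subset\Lambda$ which is $\gamma$-Hölder with constant $b\ge0$. Then $x_0$ extends to a branch $x$ over $\Lambda$ such that*
$$\|x(\lambda)-x(\lambda')\|\le C(L+b)|\lambda-\lambda'|^\gamma,$$
*where $C$ depends only on $\theta,\gamma,d$. In particular, every fixed point lies on such a branch. Condition (7) holds if $\gamma(1+\log4d)<1-\theta$.*

*Proof.* The last assertion follows from $(1-\gamma)(4d)^{-\gamma}\ge1-\gamma(1+\log4d)$.

Condition (7) says that $\theta\Theta<1$. Define
$$B_0=\frac{7b}{2^\gamma-1},\qquad B_1=\frac{2B_0+8L}{(1-\theta\Theta)(2^\gamma-1)}\ge B_0.$$
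We will select points of $F$ along the edges of each tree and then average over the trees. Selection multiplies increments by $\theta$, and averaging multiplies them by at most $\Theta$.

*Step 1: parameters attached to nodes.* Call a node of level $j\ge1$ *active* if its position has distance at most $2^{-j}$ from $\Lambda$, and *anchored* if the same holds for $\Lambda_0$. The root is both active and anchored. Each property passes to all parents.

For an active node $a$ of level $j\ge1$, choose $\lambda_a\in\Lambda$ within $2^{1-j}$ of its position, with $\lambda_a\in\Lambda_0$ if $a$ is anchored. Choose any $\lambda_o\in\Lambda_0$. For every parent $a'$ of $a$ we have $|\lambda_a-\lambda_{a'}|\le7\cdot2^{-j}$, and hence
$$|\lambda_a-\lambda_{a'}|^\gamma\le7t_j.\tag{8}$$

*Step 2: the recursion.* For each active node $a$ of level $j$ we construct a point $z_s(a)\in D$, depending only on $s_2,\dots,s_j$, and we put
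$$c(a)=\mathbb E\,z_s(J_s(a))\in D.$$
This is a finite convex combination, and for $j\ge1$ it involves only smaller levels. We require
$$\|c(a)-c(a')\|\le\Theta B_1\delta_j\quad\text{for every parent }a'\text{ of }a,\tag{9}$$
$$\|z_s(a)-z_s(a')\|\le B_1\delta_j\quad\text{for the }s\text{-parent }a'\text{ of }a,\tag{10}$$
$$\operatorname{dist}(z_s(a),F(c(a),\lambda_a))\le B_0t_j.\tag{11}$$

For anchored nodes, including the root, set $z_s(a)=x_0(\lambda_a)$. By (8), inequality (10) holds for these nodes even with $B_0$ in place of $B_1$. Summing along the tree from $a$ to $J_s(a)$ and using (5), we get
$$\|c(a)-x_0(\lambda_a)\|\le\Theta B_0t_j.\tag{12}$$
Since $x_0(\lambda_a)$ is a fixed point and $\theta\Theta<1$, this gives (11).

Now let $a$ be any active node of level $j\ge1$, and suppose that all smaller levels have been treated. Let $a'$ be a parent of $a$. By Lemma 6, we can sum (10) along the tree from $J_s(a)$ to $J_s(a')$ to obtain
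$$\|z_s(J_s(a))-z_s(J_s(a'))\|\le B_1\big[t(J_s(a'))-t(J_s(a))\big].$$
Taking expectations and using (5) proves (9).

It remains to define $z_s(a)$ when $a$ is not anchored. Let $a'$ be its $s$-parent. By (11) for $a'$, together with (3), (8) and (9),
$$\begin{aligned}\operatorname{dist}(z_s(a'),F(c(a),\lambda_a))&\le B_0t_{j-1}+\theta\Theta B_1\delta_j+7Lt_j\\&<\theta\Theta B_1\delta_j+(2B_0+8L)t_j=B_1\delta_j.\end{aligned}$$
So we can choose $z_s(a)\in F(c(a),\lambda_a)$ satisfying (10), and then (11) is trivial.

*Step 3: the limit.* For $\lambda\in\Lambda$, put $a_0(\lambda)=o$ and $a_j(\lambda)=(j,\lfloor2^j\lambda\rfloor)$. These nodes are active, and each is a parent of the next. By (9), the points $c(a_j(\lambda))$ converge to some $x(\lambda)\in D$, with
$$\|x(\lambda)-c(a_j(\lambda))\|\le\Theta B_1t_j.\tag{13}$$
If $\lambda\in\Lambda_0$, all these nodes are anchored, so (12) gives $x(\lambda)=x_0(\lambda)$.

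Suppose that $2^{-j-1}<|\lambda-\lambda'|\le2^{-j}$ with $j\ge1$. The integer coordinates of $a_j(\lambda)$ and $a_j(\lambda')$ differ by at most one, so these nodes have a common parent. By (9) and (13),
$$\|x(\lambda)-x(\lambda')\|\le2\Theta B_1t_{j-1}\le8\Theta B_1|\lambda-\lambda'|^\gamma.$$
For $|\lambda-\lambda'|>1/2$, the same bound follows from (13) with $j=0$.

*Step 4: the fixed point property.* Let $J=J_s(a_j(\lambda))$ have level $i$. Then $|\lambda_J-\lambda|\le3\cdot2^{-i}$, while (9) and (13) give $\|c(J)-x(\lambda)\|\le\Theta B_1t_i$. By (3) and (11),
$$\operatorname{dist}(z_s(J),F(x(\lambda),\lambda))\le(B_0+B_1+3L)\,t(J).$$
The distance to a convex set is a convex function. Hence (5) yields
$$\operatorname{dist}(c(a_j(\lambda)),F(x(\lambda),\lambda))\le(B_0+B_1+3L)\Theta t_j.$$
Letting $j\to\infty$ shows that $x(\lambda)\in F(x(\lambda),\lambda)$. □

Taking $F$ independent of the parameter gives a quantitative counterpart of Ricceri's theorem [12].

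**Corollary 11.** *Let $D$ be a closed convex subset of a Banach space, and let $F:D\rightrightarrows D$ be a $\theta$-contraction with nonempty closed convex values. If (7) holds, then every $\gamma$-Hölder mapping from a nonempty subset of $[0,1]^d$ into the fixed point set extends to a $\gamma$-Hölder mapping of the cube into that set. In particular, any two fixed points are joined by a $\gamma$-Hölder path of fixed points when $\theta4^\gamma<1-\gamma$.*

In a Hilbert space we can allow arbitrary parameter spaces, at the cost of a smaller exponent.

**Theorem 12.** *Let $D$ be a closed convex subset of a Hilbert space, and let $(\Lambda,\varrho)$ be a metric space of diameter at most $1$. Let $F:D\times\Lambda\rightrightarrows D$ be a $(\theta,L,\gamma)$-contraction, and put $\eta=1-\theta$. For each $x_*\in\operatorname{Fix}(\lambda_*)$ there is a branch over $\Lambda$ with $x(\lambda_*)=x_*$ and*
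$$\|x(\lambda)-x(\lambda')\|\le\frac{10L}{\eta}\varrho(\lambda,\lambda')^{\gamma'},\qquad\gamma'=\frac{\gamma\eta}{4\log(12/\eta)}.$$

*Proof.* Replacing $\varrho$ by the metric $\varrho^\gamma$, we may assume that $\gamma=1$. Put
$$q=1-\eta/2,\qquad\varepsilon_n=Lq^n,\qquad A_n=L^2(6/\eta)^{2n}.$$
We construct mappings $x_n:\Lambda\to D$ with $x_n(\lambda_*)=x_*$ and
$$\operatorname{dist}(x_n(\lambda),F(x_n(\lambda),\lambda))\le\varepsilon_n,\qquad\|x_n(\lambda)-x_n(\lambda')\|^2\le A_n\varrho(\lambda,\lambda').\tag{14}$$
We start with $x_0\equiv x_*$.

Given $x_n$, set $C(\lambda)=F(x_n(\lambda),\lambda)$ and $\delta=\eta\varepsilon_n/4$. Then
$$H(C(\lambda),C(\nu))\le2\sqrt{A_n\varrho(\lambda,\nu)}\le\delta+A_n\varrho(\lambda,\nu)/\delta.$$
Consider the sup-convolution
$$\varphi(\lambda,x)=\sup_{\nu\in\Lambda}\big[\operatorname{dist}(x,C(\nu))-\delta-A_n\varrho(\lambda,\nu)/\delta\big]_+.$$
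It is convex and nonexpansive in $x$, and $(A_n/\delta)$-Lipschitz in $\lambda$. It vanishes on $C(\lambda)$ and is at least $\operatorname{dist}(x,C(\lambda))-\delta$.

Let $x_{n+1}(\lambda)$ be the minimizer over $D$ of
$$\frac{2\varepsilon_n}{\eta}\varphi(\lambda,x)+\frac12\|x-x_n(\lambda)\|^2.\tag{15}$$
Clearly $x_{n+1}(\lambda_*)=x_*$. Testing (15) at $P_{C(\lambda)}x_n(\lambda)$ shows that its minimum is at most $\varepsilon_n^2/2$. Therefore
$$\|x_{n+1}(\lambda)-x_n(\lambda)\|\le\varepsilon_n,\qquad\operatorname{dist}(x_{n+1}(\lambda),C(\lambda))\le\eta\varepsilon_n/2.$$
By (3), the first inequality in (14) holds for $n+1$.

Write $u=x_n(\lambda)-x_n(\lambda')$, $v=x_{n+1}(\lambda)-x_{n+1}(\lambda')$ and $\varrho=\varrho(\lambda,\lambda')$. The function (15) is $1$-strongly convex. Comparing the two minimizers in the two problems and adding gives
$$\|v\|^2\le\langle u,v\rangle+16A_n\varrho/\eta^2.$$
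Thus $\|v\|^2\le\|u\|^2+32A_n\varrho/\eta^2\le A_{n+1}\varrho$, which completes the induction.

The mappings $x_n$ converge uniformly to a branch $x$ with $x(\lambda_*)=x_*$, and $\|x(\lambda)-x_n(\lambda)\|\le2\varepsilon_n/\eta$. For $\varrho>0$, take the largest $n\ge0$ such that $(6/\eta)^n\sqrt\varrho\le q^n$. Then
$$\|x(\lambda)-x(\lambda')\|\le5Lq^n/\eta.$$
Maximality gives $(\eta/12)^{n+1}<\sqrt\varrho$. Since $1/2\le q\le e^{-\eta/2}$, it follows that $q^n\le2\varrho^{\eta/(4\log(12/\eta))}$. □

We can now state the result for the variational inequality.

**Theorem 13.** *Let $E$ be a Hilbert space, let $K$ and $T$ have nonempty closed convex values, and let $\bar x\in S(\bar\lambda,\bar\mu)$. Suppose that $K$ is $k.\alpha$-pseudo-Hölder at $(\bar\lambda,\bar x)$ and that (H₁) and (H₂) hold. Put $\gamma_0=\min\{\alpha/2,\beta\}$, $\kappa=m^2/h^2$ and $\theta=\sqrt{1-\kappa}$.*

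*(a) On a neighborhood of $(\bar\lambda,\bar\mu)$ there is a mapping $x(\lambda,\mu)\in S(\lambda,\mu)$, with $x(\bar\lambda,\bar\mu)=\bar x$, which is Hölder continuous with exponent*
$$\frac{\gamma_0\kappa}{8\log(24/\kappa)}.$$

*(b) If $\Lambda\times M$ lies in a space of finite dimension $d\ge1$, such a mapping exists for every exponent $\gamma\in(0,\gamma_0]$ satisfying (7). One can always take*
$$\gamma=\min\Big\{\frac\alpha2,\ \beta,\ \frac{\kappa}{2+2\log4d}\Big\}.$$

*(c) For $(\lambda,\mu)\in V_1\times U$, any two points of $\operatorname{LS}(\lambda,\mu)$ are joined in that set by a $\gamma$-Hölder path whenever $\gamma>0$ and $\theta4^\gamma<1-\gamma$.*

*Proof.* Restrict the parameters to a neighborhood of diameter at most $1$, using the maximum norm of a coordinate system in case (b). By Proposition 9, the mapping (6) is a $(\theta,L,\gamma)$-contraction for some $L$ and every $\gamma\le\gamma_0$. Also, $\bar x=P_{\bar\lambda}\bar w$ for some $\bar w\in\operatorname{Fix}(\bar\lambda,\bar\mu)$.

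Apply Theorem 12 in case (a) and Theorem 10 in case (b). Since $1-\theta>\kappa/2$, we obtain a branch $w$ through $\bar w$ with the stated exponent. By Lemmas 1 and 3,
$$x(\lambda,\mu)=P_\lambda w(\lambda,\mu)\in\operatorname{LS}(\lambda,\mu)$$
has the same exponent.

Near $(\bar\lambda,\bar\mu)$, this point lies in the interior of $B(\bar x,r)$. For each $y\in K(\lambda)$ we then have $x+t(y-x)\in K_r(\lambda)$ for small $t>0$, so $x$ solves (1). This proves (a) and (b).

Part (c) follows by applying Corollary 11 to (6) and composing the path with $P_\lambda$. □

The exponent in Lemma 5 does not depend on $\theta$. We now construct an example showing that, in general Banach spaces, the exponent of a branch must depend on it.

For a real Banach space $Y$, let $\mathcal L(Y)$ be the Banach space of real families $x=(x_{pq})$, indexed by ordered pairs of distinct points of $Y$, with
$$\|x\|=\sum_{p,q}|x_{pq}|\,\|p-q\|<\infty.$$
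Let $e_{pq}$ be the coordinate vectors, and put $e_{pp}=0$. A function $\omega$ with $|\omega(p,q)|\le c\|p-q\|$ defines a functional $\langle x,\omega\rangle=\sum x_{pq}\omega(p,q)$ of norm at most $c$. Write $df(p,q)=f(q)-f(p)$, and define the set of flows from $0$ to $y$ by
$$\mathcal C(y)=\{x\in\mathcal L(Y):\langle x,df\rangle=f(y)-f(0)\text{ for all Lipschitz }f:Y\to\mathbb R\}.$$
This closed affine set contains $e_{0y}$, and
$$\mathcal C(y')=\mathcal C(y)+e_{yy'},\qquad\|e_{yy'}\|=\|y-y'\|.\tag{16}$$
The linear mapping $\pi x=\sum x_{pq}(q-p)$ has norm at most $1$. Testing with linear $f$ shows that $\pi x=y$ on $\mathcal C(y)$.

Let $\Sigma$ be the Euclidean unit circle. We say that a continuous mapping $y:\Sigma\to Y$ has *property $(R,P)$* if there is a continuous $\psi:\Sigma\to\mathbb R/P\mathbb Z$ of degree one such that
$$\|y(\lambda)-y(\lambda')\|\le R\quad\Longrightarrow\quad|\psi(\lambda)-\psi(\lambda')|\le1.$$
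Here $|\cdot|$ is the quotient distance, and degree one means that a continuous lift of $\psi$ increases by $P$ along one turn of $\Sigma$. The next lemma doubles $P$ with little loss in $R$, however the flows are selected.

**Lemma 14.** *Let $N\ge96$ be an integer, and let $Y_{j+1}=\mathcal L(Y_j)$. Let $y_j:\Sigma\to Y_j$, $0\le j\le N$, be continuous, with $y_{j+1}(\lambda)\in\mathcal C(y_j(\lambda))$. If $y_0$ has property $(R,P)$ with $P\ge12$, then $y_N$ has property $((1-48/N)R,\,2P)$.*

*Proof.* Put $\varepsilon=16R/N$ and $r=R/2-\varepsilon>0$. Let $\pi_j:Y_j\to Y_0$ be the composition of the mappings $\pi$. Then $\|\pi_j\|\le1$ and $\pi_jy_j=y_0$.

*Step 1: an angle function near the curve.* Let $G$ be the open $r$-neighborhood of $y_0(\Sigma)$. For $p\in G$, put
$$I(p)=\{\lambda:\|p-y_0(\lambda)\|<R/2\}.$$
The set $\psi(I(p))$ lies in an arc of length at most $1$. Lift this arc to $\mathbb R$ and define, modulo $P$,
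$$\Psi(p)=\sup_{\lambda\in I(p)}\Big[\psi(\lambda)-\frac2\varepsilon\big(\|p-y_0(\lambda)\|-r\big)_+\Big].$$
Some $\lambda$ has zero penalty, so
$$|\Psi(p)-\psi(\lambda)|\le1\qquad\text{whenever }\|p-y_0(\lambda)\|<r.\tag{17}$$
For the same reason, indices with $\|p-y_0(\lambda)\|>r+\varepsilon/2$ do not affect the supremum. If $p,q\in G$ and $\|p-q\|<\varepsilon/2$, both suprema can therefore be taken over $I(p)\cap I(q)$. Hence $\Psi$ is locally $(2/\varepsilon)$-Lipschitz. By (17), the continuous mapping $\chi=\Psi\circ y_0$ is homotopic to $\psi$ and has degree one.

For $p,q\in Y_0$, let $\omega_0(p,q)$ be the integral of $\frac d{dt}\Psi(p+t(q-p))$ over those $t\in[0,1]$ for which $p+t(q-p)\in G$. For $0\le j<N$, define
$$\omega_j(p,q)=\omega_0(\pi_jp,\pi_jq),\qquad z_j(\lambda)=\langle y_{j+1}(\lambda),\omega_j\rangle.$$
Each $\omega_j$ is antisymmetric and satisfies $|\omega_j(p,q)|\le(2/\varepsilon)\|p-q\|$. Thus $z_j:\Sigma\to\mathbb R$ is continuous.

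*Step 2: chains between nearby points.* Fix $\lambda,\lambda'$ and write $d_j=\|y_j(\lambda')-y_j(\lambda)\|$. Since $\|\pi\|\le1$, these numbers are nondecreasing in $j$. Assume that
$$d_N\le(1-48/N)R=2r-\varepsilon.\tag{18}$$
Then $|\psi(\lambda')-\psi(\lambda)|\le1$. By (17), $\chi(\lambda')-\chi(\lambda)$ has a unique representative $\delta\in[-3,3]$.

Take a finite chain $p_0,\dots,p_n$ in $Y_j$ from $y_j(\lambda)$ to $y_j(\lambda')$, and put
$$\ell=\sum_i\|p_i-p_{i-1}\|,\qquad\Omega=\sum_i\omega_j(p_{i-1},p_i).$$
We claim that
$$\frac\varepsilon8|\Omega-\delta|\le\ell-d_j.\tag{19}$$

The chain projects under $\pi_j$ to a polygonal path of length $\ell_0\le\ell$ from $y_0(\lambda)$ to $y_0(\lambda')$. If $\ell_0<2r$, this path lies in the union of the open $r$-balls about its endpoints. By (17), $\Psi$ stays within $2$ of $\psi(\lambda)$ along it. Hence $\Omega=\delta$, and (19) holds.

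If $\ell_0\ge2r$, the initial and final pieces of length $r$ each contribute at most $2$ to $|\Omega|$, again by (17). The remaining piece contributes at most $(2/\varepsilon)(\ell-2r)$. Thus
$$|\Omega-\delta|\le7+(2/\varepsilon)(\ell-2r).$$
By (18), $\ell-d_j\ge\varepsilon+(\ell-2r)$, and (19) follows.

*Step 3: each selection adds distance.* Let $\zeta=\pm\varepsilon/8$. For $p\in Y_j$, let $f(p)$ be the infimum of $\ell-\zeta\Omega$ over all finite chains from $y_j(\lambda)$ to $p$. Since $|\zeta\Omega|\le\ell/4$, we have $f\ge0$ and $f(y_j(\lambda))=0$. Appending an edge in either direction gives
$$|df(p,q)+\zeta\omega_j(p,q)|\le\|p-q\|.$$
In particular, $f$ is Lipschitz. By (19), $f(y_j(\lambda'))\ge d_j-\zeta\delta$. The definition of $\mathcal C$ now yields
$$\begin{aligned}d_{j+1}&\ge\langle y_{j+1}(\lambda')-y_{j+1}(\lambda),\,df+\zeta\omega_j\rangle\\&\ge d_j+\zeta\big(z_j(\lambda')-z_j(\lambda)-\delta\big).\end{aligned}$$

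Put $\bar z=N^{-1}\sum_{j<N}z_j$. Summing over $j$ and choosing the sign of $\zeta$, we obtain
$$R\ge d_N\ge\frac{N\varepsilon}8\,|\bar z(\lambda')-\bar z(\lambda)-\delta|=2R\,|\bar z(\lambda')-\bar z(\lambda)-\delta|.$$
Consequently, $\psi'=2(\chi-\bar z):\Sigma\to\mathbb R/2P\mathbb Z$ satisfies $|\psi'(\lambda')-\psi'(\lambda)|\le1$ whenever (18) holds. It has degree one because $\bar z$ is continuous and real valued. □

**Theorem 15.** *For every $\theta\in(0,1)$ there are a Banach space $\mathcal E$ and a $(\theta,1,1)$-contraction $F:\mathcal E\times\mathbb R^2\rightrightarrows\mathcal E$ with affine values which has the following property. If a branch over $\Sigma$ is $\gamma$-Hölder, where $0<\gamma\le1$, then*
$$\gamma\le25\sqrt{1-\theta}.$$
*Nevertheless, $\lambda\mapsto\operatorname{Fix}(\lambda)$ is Lipschitz in the Hausdorff metric.*

*Proof.* Let $Y_0=\mathbb R^2$ with the Euclidean norm, and let $Y_{j+1}=\mathcal L(Y_j)$. Let $\mathcal E$ consist of the sequences $y=(y_j)_{j\ge1}$ with $y_j\in Y_j$ and $\|y\|=\sum_j\theta^j\|y_j\|<\infty$. Writing $y_0=\lambda$, define
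$$F(y,\lambda)=\{u\in\mathcal E:u_j\in\mathcal C(y_{j-1})\text{ for all }j\ge1\}.$$
This closed affine set contains $(e_{0y_{j-1}})_{j\ge1}$. By (16),
$$H(F(y,\lambda),F(y',\lambda'))\le\theta\|y-y'\|+\theta\|\lambda-\lambda'\|.$$
Lemma 5 gives the last assertion of the theorem.

Suppose that $y(\cdot)$ is a branch over $\Sigma$ with $\gamma$-Hölder constant $A>0$. Then $y_{j+1}(\lambda)\in\mathcal C(y_j(\lambda))$ for $j\ge0$, and
$$\|y_j(\lambda)-y_j(\lambda')\|\le A\theta^{-j}\|\lambda-\lambda'\|^\gamma,\qquad j\ge1.\tag{20}$$
The curve $y_0(\lambda)=\lambda$ has property $(1/2,12)$, as the rescaled polar angle shows. Fix $N\ge96$. Applying Lemma 14 repeatedly, we see that $y_{nN}$ has property $(R_n,12\cdot2^n)$, where $R_n=\frac12(1-48/N)^n$.

Divide $\Sigma$ into arcs of length at most $(R_n\theta^{nN}/A)^{1/\gamma}$. By (20), the corresponding function $\psi$ stays within $1$ of its initial value on each arc, so its continuous lift changes there by at most $1$. Since $\Sigma$ has length less than $7$, we get
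$$12\cdot2^n\le1+7\Big(\frac A{R_n\theta^{nN}}\Big)^{1/\gamma}.$$
Letting $n\to\infty$ gives
$$\gamma\le N\log_2\frac1\theta-\log_2\Big(1-\frac{48}N\Big)\le N\log_2\frac1\theta+\frac{96}N.\tag{21}$$

Put $\eta=1-\theta$. If $\sqrt\eta\ge1/25$, there is nothing to prove. Otherwise, take $N=\lceil8/\sqrt\eta\,\rceil$. Then $200\le N\le8.04/\sqrt\eta$ and $\log_2(1/\theta)\le1.45\eta$, so (21) gives $\gamma\le25\sqrt\eta$. □

*Remark 16.* (1) Let $\gamma^*(\theta)$ be the supremum of the exponents for which a Hölder branch always exists, over all Banach spaces and all $(\theta,L,1)$-contractions with a bounded planar parameter set. After rescaling the parameter, Theorems 10 and 15 give
$$\frac{1-\theta}4\le\gamma^*(\theta)\le25\sqrt{1-\theta}.$$
The exact order remains open. The space $\mathcal E$ is not a Hilbert space, so Theorem 15 does not show that the exponents in Theorem 13 must depend on $m/h$. It shows that an argument removing this dependence must use more than convexity and the contraction property.

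(2) The results also apply to the equation of the Lyusternik–Graves theorem [21]. Let $Q$ be a quotient mapping between Banach spaces, and let $g$ be $\theta$-Lipschitz with $\theta<1$. Let $v$ be $\gamma$-Hölder on a bounded subset of $\mathbb R^d$. Applying Theorem 10 to $F(x,\lambda)=Q^{-1}(g(x)+v(\lambda))$ shows that, under (7),
$$Qx-g(x)=v(\lambda)$$
has a $\gamma$-Hölder solution $x(\lambda)$. The mapping in Theorem 15 has this form with $v$ Lipschitz: its values are cosets of $F(0,0)$, and $\lambda$ enters only the first coordinate. Thus the exponent degenerates as $\theta\to1$ even for single-valued equations.
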